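# CONTRASTS BUILT ON UNCONJUGATED CUMULANTS OF ORDER FOUR OR MORE HAVE NO FALSE MAXIMA OVER THE UNITARY GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the local maxima of contrasts that separate all the sources of a prewhitened mixture at once. For exact cumulants of order $p\ge4$ without conjugation, we prove that every local maximum over the unitary group is global. This holds for the sum of the moduli, of the squared moduli and of the real parts of the output cumulants. The number of sources and the values of their cumulants are arbitrary. For the last two criteria, the second-order optimality conditions are already sufficient, and the gradient algorithm with a small step reaches a global maximum from almost every start. Two exact examples mark the limits. The second-order conditions are not sufficient for $p=3$. Over the real orthogonal group, the sum of absolute kurtoses can have a false maximum for any number $N\ge17$ of sources.

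## 1 INTRODUCTION

A contrast is a function whose global maxima separate the sources. Comon [1] introduced the sum of the squared output cumulants. Moreau [2] proved that the sum of the moduli of the complex cumulants of any order $(p,q)$, $p+q\ge3$, is also a contrast. He proposed a gradient algorithm and left its convergence open. Such an algorithm is local, so the question is whether these contrasts have other maxima.

When the sources are extracted one at a time, there are none [3]. Less is known for simultaneous separation. Jacobi methods are observed to reach the global maximum [4], and their convergence to stationary points has been studied in [5]. Jin [6] recently classified the local maxima of $\sum s_{ij}^4$ on the orthogonal group, which is the case of real sources with equal kurtoses. His proof uses a rotation built from a largest entry. For general signs or phases, the gain on that entry competes with losses on all the others.

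We solve the problem for all orders $(p,0)$ with $p\ge4$. We combine a rotation of the kind used in [6] with imaginary perturbations, weighted so that the uncontrolled terms cancel exactly. We also show that the corresponding real statement is false. Since the $(p,0)$ cumulant of a real signal is its ordinary cumulant, the false maxima of a real problem disappear when the separator is allowed to be complex. Cumulants that mix conjugated and unconjugated factors are not treated.

## 2 PROBLEM FORMULATION

The observations are $x=Ga+b$, where $a$ contains $N$ independent sources. We assume that prewhitening has made $G$ unitary. The noise $b$ is independent of $a$ and has null cumulants of order $(p,0)$, as Gaussian noise does. The output is $y=Hx$ with $H$ unitary, and $S=HG$ is the global matrix. With $\kappa_l=C_{p,0}a_l$, the output cumulants are

$$K_i=C_{p,0}y_i=\sum_l\kappa_l s_{il}^p .$$

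We consider three criteria:

$$\mathcal I_p=\sum_i|K_i|,\qquad \mathcal C_p=\sum_i|K_i|^2,\qquad \mathcal J_p=\sum_i\operatorname{Re}K_i .$$

The first is the contrast of [2], and the second is that of [1] written with unconjugated cumulants.

We call $S$ *separating* if every column $l$ with $\kappa_l\neq0$ contains an entry of modulus one. When at most one $\kappa_l$ vanishes, this means $S=DP$ with $D$ diagonal and $P$ a permutation. Since $|K_i|\le\sum_l|\kappa_l||s_{il}|^2$, separating matrices are global maxima of $\mathcal I_p$ and $\mathcal C_p$. Those with all $K_i\ge0$ are global maxima of $\mathcal J_p$.

We call $S$ a *second-order point* of a smooth function $F$ if, for every skew-Hermitian $A$, the function $t\mapsto F(e^{tA}S)$ has null first derivative and nonpositive second derivative at $0$. Every local maximum is a second-order point.

We write $\imath=\sqrt{-1}$, and $\|\cdot\|$ is the Frobenius norm, with scalar product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^HB$. Row $l$ of a matrix $A$, written as a column, is denoted by $A_l$.

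## 3 MAXIMA OF THE SEPARATION CRITERIA

Let $p\ge4$. We study the more general function

$$F(S)=\operatorname{Re}\sum_{i,l}\gamma_{il}s_{il}^p, \tag{1}$$

with arbitrary complex coefficients. Put

$$w_{il}=\gamma_{il}s_{il}^{p-2},\qquad T_i=S\operatorname{diag}(w_{i1},\dots,w_{iN})S^T,$$

and define $M$ by $Me_i=T_ie_i$. The first two derivatives of $F(e^{tA}S)$ at $0$ are $p\operatorname{Re}\operatorname{tr}(AM)$ and $pQ(A)$, where

$$Q(A)=(p-1)\operatorname{Re}\sum_lA_l^TT_lA_l+\operatorname{Re}\operatorname{tr}(A^2M). \tag{2}$$

In Propositions 1 to 3, $S$ is a second-order point of $F$. This means that $M$ is Hermitian and $Q\le0$. Define the row and column sums

$$r_i=\operatorname{Re}\sum_l\gamma_{il}s_{il}^p=M_{ii},\qquad c_j=\operatorname{Re}\sum_i\gamma_{ij}s_{ij}^p .$$

The polar form of $Q$ satisfies

$$Q(A,\imath e_ie_i^T)=-p\operatorname{Im}(AM)_{ii}. \tag{3}$$

In particular $Q(\imath e_ie_i^T)=-pr_i$, so $r_i\ge0$.

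Fix a column $j$. We may multiply a row of $S$ by a phase if we divide the same row of $\gamma$ by the $p$th power of that phase. We can therefore assume that $u=Se_j$ is real and nonnegative. Put

$$\xi_i=u_i^2,\qquad v_i=\operatorname{Re}w_{ij},\qquad \rho_i=\xi_iv_i,\qquad c=c_j=\sum_i\rho_i .$$

Since $S^Tu=e_j$, we have $T_iu=w_{ij}u$, and so $u^TMe_i=w_{ij}u_i$. The real symmetric matrices $M_0=\operatorname{Re}M$ and $L_l=(p-1)\operatorname{Re}T_l+M_0$ thus satisfy

$$\begin{aligned}
&e_k^TM_0u=u_kv_k,\qquad u^TM_0u=c,\qquad e_i^TL_ie_i=pr_i,\\
&e_k^TL_lu=u_k\big((p-1)v_l+v_k\big),\qquad u^TL_lu=(p-1)v_l+c .
\end{aligned} \tag{4}$$

For $A$ real skew-symmetric and $B$ real symmetric, the conditions $Q(A)\le0$ and $Q(\imath B)\le0$ read

$$\sum_lA_l^TL_lA_l\le2\sum_lA_l^TM_0A_l,\qquad \sum_lB_l^TL_lB_l\ge0 . \tag{5}$$

The terms to be eliminated are

$$n_{lk}=e_k^TL_le_k\quad(l\ne k),\qquad h_i=\sum_{l\ne i}\xi_ln_{li}.$$

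**Proposition 1** *For all $i$ and all $k\ne i$,*

$$(p-1)v_i+h_i\le c+(2-p\xi_i)r_i+2(p-2)\rho_i, \tag{6}$$

$$n_{ik}+n_{ki}\ge0, \tag{7}$$

$$n_{ik}+(1-2\xi_k)n_{ki}+\xi_k\big(h_i+c-(p-1)v_i-2v_k\big)\ge0 . \tag{8}$$

*Proof:* Take $A=e_iu^T-ue_i^T$. Its rows are $A_i=u-u_ie_i$ and $A_l=-u_le_i$ for $l\neq i$. By (4), the first inequality of (5) is

$$(p-1)v_i+c-2p\rho_i+p\xi_ir_i+h_i\le2(c+r_i-2\rho_i),$$

which is (6). The choice $B=e_ie_k^T+e_ke_i^T$ gives (7).

For (8), let $z=e_k-u_ku$. Take for $B$ the matrix whose $i$th row and column equal $z$ and whose other entries vanish. Row $i$ contributes

$$z^TL_iz=n_{ik}+\xi_k\big(c-(p-1)v_i-2v_k\big).$$

The other rows contribute $\sum_{l\ne i}z_l^2n_{li}=(1-2\xi_k)n_{ki}+\xi_kh_i$. ∎

**Proposition 2** *Let $\sigma=r_i+c$. If $\sigma>0$ and $\xi_i<1$, then $\xi_i\le2/p$ and $\rho_i\le\sigma(1+5\xi_i)/12$.*

*Proof:* We drop the index $i$ from $\xi,\rho,r,v,h$. For real $\theta,\phi$, take

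$$B=e_iu^T+ue_i^T-u_i(\theta e_ie_i^T+\phi uu^T).$$

Its rows are $B_i=(1-\phi\xi)u+u_i(1-\theta)e_i$ and $B_l=u_l(e_i-\phi u_iu)$ for $l\ne i$. Expand $\sum_lB_l^TL_lB_l$ by (4). The term free of $\theta,\phi$ is $(p-1)v+h+c+2p\rho+p\xi r$. By (6), it is at most $2\sigma+4(p-1)\rho$. Hence

$$0\le2\sigma+4(p-1)\rho-2p\theta(\rho+\xi r)-2p\phi(\rho+\xi c)+p\xi(\theta^2r+\phi^2c+2\theta\phi\rho).$$

The choice $(\theta,\phi)=(2,0)$ gives $\sigma\ge2\rho$. The choice $\theta=\phi=1+\mu$ gives, for all real $\mu$,

$$(2-p\xi)(\sigma-2\rho)-4p(1-\xi)\rho\,\mu+p\xi(\sigma+2\rho)\mu^2\ge0 . \tag{9}$$

The leading coefficient of (9) is nonnegative and its discriminant is nonpositive. Therefore

$$\xi(\sigma^2-4\rho^2)\ge0,\qquad 4p\rho^2(1-\xi)^2\le(2-p\xi)\,\xi(\sigma^2-4\rho^2). \tag{10}$$

If $2/p<\xi<1$, this forces $\rho=0$ and then $\sigma=0$, which is excluded. So $\xi\le2/p$. Since $p\ge4$,

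$$\rho^2\le\frac{\sigma^2}{4}\,\frac{\xi(1/2-\xi)}{(1-\xi)^2}\le\frac{\sigma^2\xi}{8}.$$

The inequality $18\xi\le(1+5\xi)^2$ finishes the proof. ∎

**Proposition 3** *If no entry of $S$ has modulus one, then all the $r_i$ vanish.*

*Proof:* Let $m$ be the largest of all the $r_i$ and $c_j$, and suppose that $m>0$. The hypotheses are preserved when $S$ and $\gamma$ are transposed, so we may assume $m=c_j$. We use the above notation for this column and put $\delta_i=\rho_i-m\xi_i$. Then $\sum_i\delta_i=0$. Since $m\le r_i+c\le2m$, Proposition 2 gives

$$\xi_i(2-p\xi_i)(r_i-m)\le0,\qquad \delta_i\le\frac m6(1-\xi_i),\qquad m\Big(\xi_i-\frac12\Big)\le0 . \tag{11}$$

Define

$$R=\sum_i\xi_i^2,\qquad E=\sum_i\xi_i^2(1-\xi_i),\qquad \beta_i=1+\xi_i+\tfrac12(R-\xi_i^2)\ge1 .$$

Multiply (7) by $\xi_i^2\xi_k$ and (8) by $\xi_i\xi_k/2$, and sum both over the ordered pairs $i\ne k$. Apart from its appearance inside $h_i$, the term $n_{ki}$ receives the coefficient

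$$\xi_i\xi_k\big(\xi_i+\xi_k+\tfrac12+\tfrac12(1-2\xi_k)\big)=\xi_i(1+\xi_i)\,\xi_k .$$

These terms therefore also combine into the $h_i$, and we obtain

$$0\le\sum_i\beta_i\xi_ih_i+\frac12\sum_i(R-\xi_i^2)\big(m\xi_i-(p-1)\rho_i\big)-\sum_i\xi_i(1-\xi_i)\rho_i . \tag{12}$$

By (6) and the first bound of (11),

$$\xi_ih_i\le m\xi_i(3-p\xi_i)-\big(p-1-2(p-2)\xi_i\big)\rho_i .$$

Insert this into (12) and substitute $\rho_i=m\xi_i+\delta_i$. The coefficient of $\delta_i$ is $g_i-(p-1)(1+R)$, where

$$g_i=(p-4)\xi_i+(p-2)R\xi_i+(3p-4)\xi_i^2-(p-2)\xi_i^3\ge0 .$$

The constant part disappears because $\sum_i\delta_i=0$. What remains is

$$m\Big[(p-4)\sum_i\beta_i\xi_i(1-\xi_i)+\frac p2E\Big]\le\sum_ig_i\delta_i .$$

The left side is at least $m[(p-4)(1-R)+pE/2]$. By the second bound of (11), the right side is at most

$$\frac m6\big[(p-4)(1-R)+(p-2)R(1-R)+(3p-4)E\big].$$

It follows that

$$m\big[(p-4)(5-R)(1-R)+4E-2R(1-R)\big]\le0 .$$

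The third bound of (11) gives $4mE\ge2mR$. Hence

$$2mR^2\le0, \tag{13}$$

which is a contradiction. ∎

**Theorem 1** *Let $p\ge4$, and let $S$ be a second-order point of (1) on the unitary group. Then, for all $i$ and $l$, either $|s_{il}|=1$ or $\gamma_{il}s_{il}=0$.*

*Proof:* Delete the rows and columns that contain an entry of modulus one. The remaining block, if any, is unitary and is a second-order point of the corresponding part of $F$. We may thus assume that $S$ is this block.

By Proposition 3, $Q(\imath e_ie_i^T)=0$ for all $i$. Since $Q$ is semidefinite, (3) vanishes for all $A$. Therefore $M_{ki}=0$ for $k\ne i$, and $M=0$. Finally,

$$\|Me_i\|^2=\sum_l|\gamma_{il}|^2|s_{il}|^{2p-2}, \tag{14}$$

so every $\gamma_{il}s_{il}$ vanishes. ∎

**Theorem 2** *Let $p\ge4$, and let $N$ and the $\kappa_l$ be arbitrary. On the unitary group, every local maximum of $\mathcal I_p$, and every second-order point of $\mathcal J_p$ or of $\mathcal C_p$, is separating and is a global maximum.*

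*Proof:* For $\mathcal J_p$, apply Theorem 1 with $\gamma_{il}=\kappa_l$, and note that $K_i=M_{ii}\ge0$.

For $\mathcal I_p$, choose $\alpha_i$ of modulus one with $\alpha_iK_i(S)=|K_i(S)|$, and put $\gamma_{il}=\alpha_i\kappa_l$. Then $F\le\mathcal I_p$ everywhere, with equality at $S$. So $S$ is a local maximum of $F$, and Theorem 1 applies.

For $\mathcal C_p$, put $\gamma_{il}=2K_i(S)^*\kappa_l$. Then

$$\mathcal C_p(S')-\mathcal C_p(S)=F(S')-F(S)+\sum_i|K_i(S')-K_i(S)|^2, \tag{15}$$

so $S$ is a second-order point of $F$. Consider the block of $S$ without entries of modulus one. By Theorem 1, each of its rows has $2|K_i|^2=\sum_l\gamma_{il}s_{il}^p=0$. Thus $F$ is constant when only this block varies, and (15) shows that these $K_i$ have null derivatives along such variations.

The derivative of $K_i$ is $p\sum_l\kappa_ls_{il}^{p-1}(AS)_{il}$. It is complex-linear in $A_i$, and the admissible $A_i$ span the block over $\mathbb C$. Hence $\kappa_ls_{il}=0$ throughout the block, and $S$ is separating. ∎

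The argument tolerates errors of inverse polynomial size.

**Theorem 3** *For each $p\ge4$ there is $a_p>0$ with the following property. Let $0<\kappa\le|\kappa_l|\le1$ for all $l$, and let $0<\varepsilon\le a_p\kappa^8N^{-4p-4}$. Suppose that the first two derivatives of $\mathcal J_p(e^{tA}S)$ at $0$ are at most $\varepsilon$ for every skew-Hermitian $A$ with $\|A\|=1$. Then every row of $S$ has an entry with $|s_{il}|^2\ge1-\varepsilon^{1/4}$.*

*Proof:* Put $\eta=\varepsilon^{1/4}$, and call an entry large if its squared modulus is at least $1-\eta$. All implied constants depend only on $p$.

We have $|w_{il}|\le1$. The operator norm of $M$ is at most one, because an entrywise product of unitary matrices is a contraction. Also $\|M-M^H\|=O(\varepsilon)$. Replacing $M$ by its Hermitian part leaves $Q$ unchanged, and (3), (4) and (14) then hold up to $O(\varepsilon)$.

It follows that $r_i\ge0$, (6)–(8) and $\sigma\ge2\rho$ hold up to $O(\varepsilon)$, and that (9) holds up to $O(\varepsilon(1+\xi\mu^2))$. So (10) holds up to $O(\varepsilon)$. For $\xi\le2/p$, this gives the bound on $\rho$ in Proposition 2 up to $O(\eta)$. For $2/p<\xi\le1-\eta$, it gives $|\rho|=O(\eta)$, and then $(p\xi-2)|\sigma|=O(\eta)$.

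Suppose that some row has no large entry. Let $m$ be the largest of the $r_i$ and $c_j$ over the rows and columns without a large entry. We claim that $m\le O(N^3\eta)$. We may assume $m=c_j>0$, as before.

The three bounds (11) hold up to $O(\eta)$. For rows without a large entry, this follows from the estimates just obtained. For the other rows, it follows from $|\rho_i|\le\xi_i\le\eta$. Thus (13) becomes $2mR^2\le O(N\eta)$, and $R\ge1/N$ proves the claim.

Now take a row $i$ without a large entry. Apply the Cauchy–Schwarz inequality to the nonnegative form $\varepsilon\|A\|^2-pQ(A)$, with one argument equal to $\imath e_ie_i^T$. By (3), we get $\|Me_i\|^2=O(N^3\eta)$. But the right side of (14) is at least $\kappa^2N^{2-p}$. This is impossible when $a_p$ is small enough. ∎

In particular, a local maximum of an estimated $\mathcal J_p$ is close to a separator as soon as the cumulants are known to a precision polynomial in $\kappa/N$.

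## 4 GRADIENT-BASED ALGORITHM

Let $\Phi$ be $\mathcal J_p$ or $\mathcal C_p$. We apply to it the iteration of [2]:

$$H^+=\mathcal N(H+\lambda\nabla\Phi), \tag{16}$$

where $\mathcal N$ denotes the unitary polar factor. Entry $(l,k)$ of $\nabla\mathcal J_p$ is $p\operatorname{Cum}(y_l,\dots,y_l,x_k)^*$, with $p-1$ copies of $y_l$. For $\mathcal C_p$, it is multiplied by $2K_l$. No knowledge of the signs or phases of the source cumulants is needed.

The matrix $S$ obeys the same iteration as $H$. Let $L$ bound the operator norms of both the gradient and the Hessian of $\Phi$ on the set of contractions $S$. For $\mathcal J_p$ one can take $L=p(p-1)\max_l|\kappa_l|$, whatever $N$.

**Theorem 4** *Let $p\ge4$ and $0<\lambda<1/(3L)$. For Haar-almost every initial unitary matrix, the iteration (16) with exact cumulants converges to a separating global maximum of $\Phi$.*

*Proof:* Write $Y=S+\lambda\nabla\Phi(S)=PS^+$ with $P$ positive definite. Since $S^+$ is the unitary matrix nearest to $Y$, we have $2\lambda\langle\nabla\Phi(S),S^+-S\rangle\ge\|S^+-S\|^2$. Therefore

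$$\Phi(S^+)-\Phi(S)\ge\tfrac12(\lambda^{-1}-L)\|S^+-S\|^2 .$$

Moreover, $Y-S^+$ is normal to the group at $S^+$. The tangential gradient at $S^+$ thus has norm at most $(\lambda^{-1}+L)\|S^+-S\|$. For a polynomial on a compact algebraic manifold, these two inequalities imply that the sequence converges to a critical point [7, Theorem 2.9].

Next, the map $S\mapsto S^+$ has an invertible differential. Indeed, $S^+-S$ has operator norm at most $2\lambda L$. For a variation $dS=AS\ne0$ we get

$$\langle dY,AS^+\rangle\ge(1-3\lambda L)\|A\|^2>0 .$$

If $dS^+$ vanished, we would have $dY=dP\,S^+$ with $dP$ Hermitian, and this scalar product would be null.

A critical point is fixed by the iteration, with $P=I+\lambda\nabla\Phi\,S^H$. Let the differential at such a point send $AS$ to $A^+S$, so that $dY=dP\,S+PA^+S$. Taking the scalar product with $A'S$, where $A'$ is skew-Hermitian, gives

$$\langle A',P(A^+-A)\rangle=\lambda\,\Phi''(A',A).$$

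Here $\Phi''$ is the polar form of the second derivative along $e^{tA}S$. The form $\langle A',PA\rangle$ is symmetric and positive definite. So the differential has an eigenvalue greater than one unless $S$ is a second-order point.

For a smooth map with invertible differential, the initial points whose orbits converge to a fixed point with such an eigenvalue form a null set [8, Theorem 2]. Theorem 2 finishes the proof. ∎

## 5 TWO COUNTEREXAMPLES

We first show that the condition $p\ge4$ is sharp in Theorem 1.

**Proposition 4** *Let $p=N=3$ and $\kappa_l=1$. The Fourier matrix $s_{kl}=e^{2\imath\pi kl/3}/\sqrt3$ is a second-order point of $\mathcal J_3$.*

*Proof:* Here $M=I/\sqrt3$ and $\sqrt3\,A_k^TT_kA_k=A_{kk}^2+2A_{k,k+1}A_{k,k-1}$, with indices modulo 3. By (2),

$$\sqrt3\,Q(A)=-3\sum_k|A_{kk}|^2-2|A_{12}+A_{23}+A_{31}|^2\le0 .\qquad ∎$$

We now show that the unitary group cannot be replaced by the orthogonal group in Theorem 2.

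**Theorem 5** *For every $N\ge17$, there is a nonempty open set of kurtoses of real sources for which $\mathcal I_4$ has a non-separating strict local maximum on the orthogonal group.*

*Proof:* Let $N=17$, $\kappa_1=\dots=\kappa_{16}=1$ and $\kappa_{17}=-\tau$ with $\tau=1103/8$. Up to the common factor $-2$, these are the kurtoses of sixteen binary sources and one impulsive source. With $\mathbf 1\in\mathbb R^{16}$ the vector of ones, consider the symmetric orthogonal matrix

$$S=\frac1{14}\begin{pmatrix}14I-\mathbf 1\mathbf 1^T&2\sqrt3\,\mathbf 1\\2\sqrt3\,\mathbf 1^T&2\end{pmatrix}.$$

We find $K_i=89/392$ for $i\le16$, and $K_{17}=1/392$. All are positive, so near $S$ the function $196\,\mathcal I_4$ equals (1) with $\gamma_{il}=196\kappa_l$.

In the leading $16\times16$ block, $w_{il}$ equals $169$ on the diagonal and $1$ elsewhere. It equals $12$ in the last row, $-12\tau$ in the last column, and $-4\tau$ in the corner.

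Let $f=(\mathbf 1/4,0)$ and $e=e_{17}$, and let $V$ be the orthogonal complement of these two vectors. On $V$ we have $S=I$ and $M=157I$. In the basis $(f,e)$,

$$S=\frac17\begin{pmatrix}-1&4\sqrt3\\4\sqrt3&1\end{pmatrix},\qquad M=\begin{pmatrix}-1643&-46\sqrt3\\-46\sqrt3&1/2\end{pmatrix}.$$

Since $M$ is symmetric, $S$ is critical.

The form $Q(A)=3\sum w_{il}(AS)_{il}^2-\operatorname{tr}(A^TMA)$ is invariant under permutations of the first sixteen indices. The real skew-symmetric matrices split into the three isotypic components below. These components are $Q$-orthogonal, so it suffices to examine each one.

(i) If $A$ is supported on $V$, then $AS=A$ has a null diagonal, and $Q(A)=-154\|A\|^2$.

(ii) If $A=fe^T-ef^T$, then $\sum w_{il}(AS)_{il}^2=(564-204\tau)/49=-562.5$. Hence $Q(A)=-1687.5+1642.5=-45$.

(iii) The last component is $V\otimes\operatorname{span}(f,e)$. By Schur's lemma, it suffices to take $A=zd^T-dz^T$ with $z$ a unit vector of $V$ and

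$$d=\theta f+\sqrt3(7\phi-4\theta)e,\qquad Sd=(12\phi-7\theta)f+\sqrt3\,\phi e .$$

Then $AS=z(Sd)^T-dz^T$, and

$$\sum w_{il}(AS)_{il}^2=\theta^2+(12\phi-7\theta)^2+\tfrac{168}{16}(12\phi-8\theta)^2+36(7\phi-4\theta)^2-36\tau\phi^2,$$

$$\operatorname{tr}(A^TMA)=157\|d\|^2+d^TMd=7178\theta^2-28392\theta\phi+23152.5\phi^2 .$$

Hence $Q(A)=-3284\theta^2+15792\theta\phi-27783\phi^2$. This form is negative definite because $7896^2<3284\cdot27783$.

Thus $S$ is a nondegenerate local maximum. For $N>17$, complete $S$ by an identity block and give the new sources $\kappa_l=-9$. The new diagonal entries of $M$ equal $9\cdot196=1764$, and the old eigenvalues exceed $-1764$. A rotation involving a new row changes only null entries to first order. On these rotations $Q$ reduces to $-\operatorname{tr}(A^TMA)<0$, and they are $Q$-orthogonal to the previous ones.

Finally, by the implicit function theorem, a nondegenerate maximum with all $K_i\neq0$ persists under small changes of the kurtoses. ∎

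For $N=17$, the contrast at this false maximum is about $3.6$, whereas its global maximum is about $153.9$. With a small step, the real gradient algorithm is trapped from a whole neighbourhood of it. On the same mixture, Theorem 4 gives separation from almost every complex start. The open set of kurtoses may be small, and we make no claim about how often such traps occur in practice.
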